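# Randomized low-rank approximation under repeated recompression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a matrix grows by rows, or is assembled from distributed pieces, it is natural to stack the available low-rank approximants and compress them again. With the truncated SVD, the resulting error can be arbitrarily far from optimal. This work studies recompression by the randomized SVD and by the generalized Nyström method, with a new Gaussian sketch at every step. For sketch size $r$, oversampling $\ell$ and target rank $k$, we show that (i) the randomized SVD satisfies its one-shot error bound, with the same sharp constant $1+k/(r-k-1)$, after any number of updates and merges, and adding one power iteration destroys this property; (ii) generalized Nyström stays near-optimal under arbitrary merges if and only if $\ell\ge r+2$; and (iii) under sequential updating it stays near-optimal if $\ell\ge k+5$, while its error can grow exponentially if $\ell<k$. With the standard choice $\ell=r/2$, the worst-case squared error roughly doubles with each level of merging, and sequential updating tracks ranks up to about $r/2$.

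## 1 Introduction

Two of the most widely used randomized algorithms for finding a rank-$r$ approximation to a matrix $B\in\mathbb R^{m\times n}$ are the randomized SVD of Halko, Martinsson and Tropp [8] and the generalized Nyström method [1, 13, 14]:

$$
\mathrm{HMT}(B)=BX(BX)^\dagger B,\qquad \mathrm{GN}(B)=BX(Y^TBX)^\dagger Y^TB .
$$

Here $X\in\mathbb R^{n\times r}$ and $Y\in\mathbb R^{m\times(r+\ell)}$ are independent Gaussian matrices. Let $\tau_k(B)$ be the Frobenius distance from $B$ to the matrices of rank at most $k$. For $k\le r-2$ and $\ell\ge2$, both approximants $\hat B$ satisfy

$$
\mathbb E\|B-\hat B\|_F^2\le(1+\theta)\,\frac{r-1}{r-k-1}\,\tau_k(B)^2,
\qquad
\theta:=\begin{cases}0&\text{for HMT},\\ r/(\ell-1)&\text{for GN}.\end{cases}
\tag{1.1}
$$

These constants cannot be improved [4].

Nakatsukasa [13] recommends $\ell=r/2$ and points out that GN is easy to update when rows are appended. That update keeps the sketches and reuses $X$. HMT is left out of the updating experiment in [13] because it would need the old data again.

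Often, however, only the approximants are available. They may have been archived without their sketches, or computed by parties who did not agree on a common $X$. The obvious remedy is to treat an approximant as data: stack it with the new rows, or with other approximants, and run the algorithm again. In view of (1.1), one might expect to lose a constant factor each time. This raises two questions:

- Do the errors accumulate when HMT or GN is applied repeatedly to its own output?
- Is an oversampling $\ell$ that suffices for one application of GN also sufficient for many?

For HMT we find that the guarantee does not deteriorate at all. For GN the answer is governed by two thresholds, $\ell\approx k$ and $\ell\approx r$, neither of which is visible in (1.1).

*Notation.* From now on $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. The rank-$k$ truncated SVD of $B$ is $[B]_k$. We write $\mathcal P_M=MM^\dagger$ and $\mathcal P_{M,Y}=M(Y^TM)^\dagger Y^T$, so that $\mathrm{HMT}(B)=\mathcal P_{BX}B$ and $\mathrm{GN}(B)=\mathcal P_{BX,Y}B$. The columns of $\mathrm{orth}(M)$ are an orthonormal basis for the range of $M$. Gaussian matrices have independent $N(0,1)$ entries, and $[B;C]$ denotes vertical stacking. Throughout, $k\le r-2$, $\ell\ge2$, and arithmetic is exact.

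## 2 Recompression

Updating and merging are both instances of the following procedure.

> **Algorithm 2.1.** Given a rooted tree whose leaves hold the row blocks of $A$, find a rank-$r$ approximation $\hat A$.
>
> 1. Each leaf outputs its block.
> 2. Each internal node $v$ stacks the outputs of its children into a matrix $B_v$. It draws new independent sketches and outputs $\hat A_v=\mathrm{HMT}(B_v)$ or $\hat A_v=\mathrm{GN}(B_v)$.
> 3. Return the output $\hat A$ of the root.

The matrix and the tree are fixed before the sketches are drawn, and all nodes use the same method. We write $A_v$ for the original rows below $v$. Leaves have height $0$, and the *depth* of the tree is the height of its root. *Sequential updating* is the case

$$
B_t=[\hat A_{t-1};A^{(t)}],\qquad t=1,\dots,T,
$$

where the blocks $A^{(t)}$ have arbitrary sizes and $\hat A_0$ is empty.

### 2.1 Properties

Table 1 summarizes the results. The three main theorems are Theorems 3.1, 4.1 and 5.1.

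| Recompression by | Sequential updating, $T$ steps | Trees of depth $d$ |
|---|---|---|
| truncated SVD or subspace iteration | unbounded | unbounded |
| HMT | $\frac{r-1}{r-k-1}$ | $\frac{r-1}{r-k-1}$ |
| GN, $\ell\ge r+2$ | bounded | bounded |
| GN, $\ell=r+1\ge k+5$ | bounded | $\asymp d$ |
| GN, $k+5\le\ell\le r$ | bounded | $\asymp\theta^d$ |
| GN, $\ell<k$ | exponential in $T$ | $\asymp\theta^d$ |

*Table 1. Worst case of $\mathbb E\|A-\hat A\|^2/\tau_k(A)^2$ as $T$ or $d$ grows, for fixed $r$, $\ell$ and $1\le k\le r-2$.*

### 2.2 Related studies

Recompression by the truncated SVD is classical [17], and it is known to fail on adversarial row orders [7]. For $q$ levels of merging, Iwen and Ong [10] prove the error factor $(1+\sqrt2)^{q+1}-1$. Himpe, Leibner and Rave [9] control the error by assigning tolerances to the nodes and letting the ranks vary.

The closest earlier guarantee is that of Frequent Directions [6, 7, 12]. This deterministic method computes an SVD at each step and deliberately shrinks all the singular values. With $r$ stored rows it finds a subspace with squared error factor $r/(r-k)$, under any pattern of merges. The randomized version in [5] uses power iterations, retains the shrinkage, and has larger constants. We show that unmodified HMT already performs the required shrinkage on average. The counting argument that turns this into an error bound is taken from the analysis of Frequent Directions.

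If all nodes share the same $X$, then HMT recompression simply returns $\mathcal P_{AX}A$; compare the single-pass algorithm in [16]. Independent sketches admit no such reduction. GN with independent sketches is used for repeated rounding in low-rank time integration [11], where the analysis adds up local errors. The sharpest bounds for a single application of HMT or GN are due to Epperly and Webber [4]. We know of no earlier bound for either method that is uniform in the number of independent recompressions.

## 3 Approximation accuracy

### 3.1 Key facts

We use the standard formula $\mathbb EW^{-1}=I/(\nu-b-1)$ for a $b\times b$ Wishart matrix $W$ with identity scale and $\nu\ge b+2$ degrees of freedom.

The first lemma says that, on average, HMT spreads what it discards over at least $r-1$ directions. The approximate formulas of [2] suggest such behavior. We need an exact inequality that holds for every matrix.

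**Lemma 3.1.** *Let $r\ge2$ and $D=(I-\mathcal P_{BX})B$. Then*

$$
\mathbb E\,D^TD\preceq\frac{\mathbb E\|D\|^2}{r-1}\,I. \tag{3.1}
$$

*In particular, if $K$ is a fixed orthogonal projector of corank $j$, then*

$$
\mathbb E\|DK\|^2\ge\frac{r-1-j}{r-1}\,\mathbb E\|D\|^2. \tag{3.2}
$$

*Proof.* If $\operatorname{rank}B\le r$, then $D=0$ almost surely. Otherwise we restrict to the row and column spaces of $B$. By orthogonal invariance we may take $B=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, nonsingular, with $n>r$.

The orthogonal complement of $\operatorname{range}X$ is distributed as the range of an $n\times(n-r)$ Gaussian matrix $U$, whose rows we call $u_i^T$. The complement of $\operatorname{range}(BX)$ is then $\operatorname{range}(B^{-1}U)$. Hence

$$
D^TD=UM^{-1}U^T,\qquad M=U^TB^{-2}U=\sum_i\sigma_i^{-2}u_iu_i^T .
$$

Changing the sign of one $u_i$ shows that $\mathbb ED^TD$ is diagonal. Put $\kappa=\mathbb E\operatorname{tr}M^{-1}$, which is finite because $M^{-1}\preceq\|B\|_2^2(U^TU)^{-1}$.

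Fix all rows except $u_i$. The matrix $M_i=M-\sigma_i^{-2}u_iu_i^T$ is almost surely positive definite, and

$$
u_i\mapsto M^{-1}u_i=\frac{M_i^{-1}u_i}{1+\sigma_i^{-2}u_i^TM_i^{-1}u_i}
$$

is smooth with bounded derivative. Gaussian integration by parts gives

$$
\mathbb E\,u_i^TM^{-1}u_i
=\kappa-\sigma_i^{-2}\,\mathbb E\big[(\operatorname{tr}M^{-1})\,u_i^TM^{-1}u_i+u_i^TM^{-2}u_i\big].
$$

Every diagonal entry of $\mathbb ED^TD$ is therefore at most $\kappa$. Summing the same identity over $i$ gives

$$
\mathbb E\|D\|^2=n\kappa-(n-r)\kappa-\kappa=(r-1)\kappa .
$$

This proves (3.1). Taking the trace against $I-K$ gives (3.2). $\square$

The second lemma describes the difference between GN and HMT. The moment formulas are those underlying [14]. The distributional form is the classical double representation of the matrix $t$ distribution [3].

**Lemma 3.2.** *Let $B$ be fixed, let $Q$ be fixed with $r$ orthonormal columns, and put $D=(I-QQ^T)B$. Write $\hat B=\mathcal P_{Q,Y}B=QQ^TB+Z$. If $U=\mathrm{orth}(D)$ has $b$ columns, then*

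$$
Z\overset d=Q\,\Gamma S,\qquad S=W^{-1/2}U^TD,\qquad \mathbb E\,S^TS=\frac{D^TD}{\ell-1}, \tag{3.3}
$$

*where $\Gamma$ is $r\times b$ Gaussian and $W$ is an independent $b\times b$ Wishart matrix with $\ell+b$ degrees of freedom. Consequently $\mathbb EZ=0$, $\mathbb EZ^TZ=\theta D^TD$, and*

$$
\mathbb E\,\hat B^T\hat B=B^TB-(1-\theta)D^TD,\qquad \mathbb E\|B-\hat B\|^2=(1+\theta)\|D\|^2 . \tag{3.4}
$$

*Proof.* We have $Z=QHU^TD$ with $H=(Y^TQ)^\dagger Y^TU$, where $Y^TQ$ and $Y^TU$ are independent Gaussian matrices. Given $Y^TQ$, the columns of $H$ are independent $N(0,(Q^TYY^TQ)^{-1})$. Integrating against the Wishart density shows that $H$ has density proportional to $\det(I+HH^T)^{-(r+\ell+b)/2}$.

Given $W$, the rows of $\Gamma W^{-1/2}$ are independent $N(0,W^{-1})$. The same integration gives a density proportional to $\det(I+H^TH)^{-(\ell+b+r)/2}$. The two densities agree, which proves (3.3). The moment formulas follow from $\mathbb E\Gamma=0$ and $\mathbb E\Gamma^T\Gamma=rI$. $\square$

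We usually apply Lemma 3.2 conditionally on $X$, with $Q=\mathrm{orth}(BX)$. If $\operatorname{rank}B\le r$, then GN is exact almost surely and the formulas hold with $D=Z=0$.

Identity (3.4) already indicates one threshold. On average GN does not increase the squared norm when $\ell>r+1$, preserves it when $\ell=r+1$, and does not decrease it when $\ell<r+1$.

For the rest of the paper, let $P_v=\mathcal P_{B_vX_v}$ and $D_v=(I-P_v)B_v$ at internal nodes, and let $P_v=I$ at leaves. Sums over $v$ run over internal nodes, and $o$ is the root. Let $\Pi_v$ be the block diagonal matrix formed from the projectors $P_c$ of the children $c$ of $v$. Since $\operatorname{range}B_v\subseteq\operatorname{range}\Pi_v$,

$$
P_v\Pi_v=\Pi_vP_v=P_v. \tag{3.5}
$$

Finally, let $V$ contain $k$ leading right singular vectors of $A$, and put $K=I-VV^T$. Thus $\|AK\|=\tau_k(A)$.

### 3.2 HMT

**Theorem 3.1.** *Run Algorithm 2.1 with HMT. For every matrix $A$, every tree and every $0\le k\le r-2$,*

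$$
\mathbb E\|A-\hat A\|^2\le\mathbb E\|A-[\hat A]_k\|^2\le\Big(1+\frac{k}{r-k-1}\Big)\tau_k(A)^2, \tag{3.6}
$$

*and*

$$
0\preceq\mathbb E\,[A^TA-\hat A^T\hat A]\preceq\frac{\tau_k(A)^2}{r-k-1}\,I. \tag{3.7}
$$

*Proof.* By (3.5) and induction, $\hat A_v=P_vA_v$. At each node $\hat A_v^T\hat A_v=B_v^TB_v-D_v^TD_v$, so

$$
L:=A^TA-\hat A^T\hat A=\sum_vD_v^TD_v,\qquad \operatorname{tr}L=\|A-\hat A\|^2 .
$$

Applying (3.1) conditionally on each $B_v$ and summing gives $\mathbb EL\preceq\frac{\mathbb E\operatorname{tr}L}{r-1}I$. Also $L\preceq A^TA$, so $\operatorname{tr}(KL)\le\tau_k(A)^2$. Therefore

$$
\mathbb E\operatorname{tr}L=\mathbb E\operatorname{tr}(V^TLV)+\mathbb E\operatorname{tr}(KL)\le\frac{k}{r-1}\,\mathbb E\operatorname{tr}L+\tau_k(A)^2 .
$$

Thus $\mathbb E\operatorname{tr}L\le\frac{r-1}{r-k-1}\tau_k(A)^2$, which yields (3.7). Since $\hat A=P_oA$,

$$
\|A-\hat A\|^2\le\|A-[\hat A]_k\|^2=\|A\|^2-\|[\hat A]_k\|^2\le\|A\|^2-\|\hat AV\|^2=\tau_k(A)^2+\operatorname{tr}(V^TLV).
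$$

Now (3.6) follows from (3.7). $\square$

The constant in (3.6) is that of (1.1), so it is sharp. The proof also allows the nodes to use different sketch sizes, with $r$ the smallest of them.

There is an immediate consequence for the classical Nyström approximation $G\mapsto GX(X^TGX)^\dagger X^TG$. Suppose that $G=\sum_iG_i$ with $G_i\succeq0$, and that each partial sum along a tree is replaced by its Nyström approximation, using a new sketch each time. The outputs are the Gram matrices of those of Algorithm 2.1 with leaves $G_i^{1/2}$. Hence the final approximant satisfies

$$
\hat G\preceq G,\qquad \mathbb E\operatorname{tr}(G-\hat G)\le\Big(1+\frac k{r-k-1}\Big)\operatorname{tr}(G-[G]_k).
$$

### 3.3 Subspace iteration

One might try to improve each step by using $B\mapsto\mathcal P_{B(B^TB)^pX}B$ with $p\ge1$. This forfeits the guarantee. The example is the usual one for the truncated SVD [7].

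**Proposition 3.1.** *Fix $p\ge1$ and $\beta\ge1$. Let $A$ consist of the block $[I_r,0]\in\mathbb R^{r\times(r+1)}$ followed by $T$ rows $he^T$, appended one at a time, where $e=e_{r+1}$ and $h^2=\beta/T$. Then $\tau_1(A)^2=r$. With recompression by the rank-$r$ truncated SVD or by $p$ steps of subspace iteration,*

$$
\liminf_{T\to\infty}\mathbb E\|A-\hat A\|^2\ge\beta .
$$

*Proof.* For $h<1$ the truncated SVD discards every new row, so consider subspace iteration. Let $G_t$ be the Gram matrix of the approximant after $t$ new rows. Let $\mu_t$ be its $r$th eigenvalue, $z_t$ a unit null vector, and $\phi_t=\sin\angle(z_t,e)$. Initially $\mu_0=1$ and $\phi_0=0$.

Suppose that $\mu_{t-1}\ge\frac12$, $\phi_{t-1}<1$ and $h^2\le\frac14$. Then $G=G_{t-1}+h^2ee^T$ is positive definite. Its least eigenvalue is at most $h^2$, with unit eigenvector $z$, and its other eigenvalues are at least $\mu_{t-1}$. Projecting $Gz_{t-1}=h^2(e^Tz_{t-1})e$ onto $z^\perp$ gives $\sin\angle(z,z_{t-1})\le2h^2\sin\angle(z,e)$. Hence

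$$
\sin\angle(z,e)\le\phi_{t-1}/(1-2h^2).
$$

Let $g$ be a Gaussian vector spanning the complement of $\operatorname{range}X$. As in the proof of Lemma 3.1,

$$
G_t=G-\frac{G^{-p}gg^TG^{-p}}{g^TG^{-2p-1}g},
$$

and this matrix annihilates $G^{-p-1}g$. Put $\zeta_t=\tan\angle(g,z)$. Then $\tan\angle(z_t,z)\le(2h^2)^{p+1}\zeta_t$. On unit vectors in $z^\perp$, the subtracted quadratic form is at most $h^2(2h^2)^{2p}\zeta_t^2$. Therefore

$$
\phi_t\le\frac{\phi_{t-1}}{1-2h^2}+4h^4\zeta_t,\qquad \mu_t\ge\mu_{t-1}-4h^6\zeta_t^2 .
$$

The $\zeta_t$ have a common distribution with $\mathbb E\zeta_t^{9/10}<\infty$. Markov's inequality for $\sum_t\zeta_t^{9/10}$ shows that $\sum_t\zeta_t\le T^{5/4}$ with probability tending to $1$. On this event, for large $T$, induction gives $\mu_t\ge1-O(T^{-1/2})$ and $\phi_t=O(T^{-3/4})$ for all $t\le T$. Finally, $\|A-\hat A\|^2\ge\|Az_T\|^2\ge\beta(1-\phi_T^2)$. $\square$

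For the same input with $r\ge3$, plain HMT has mean squared error at most $r(r-1)/(r-2)$, whatever the values of $\beta$ and $T$.

## 4 Generalized Nyström under merging

Let $\rho_d$ be the supremum of $\mathbb E\|A-\hat A\|^2/\tau_k(A)^2$ for GN, over all matrices of rank greater than $k$ and all trees of depth at most $d$.

**Theorem 4.1.** *Let $1\le k\le r-2$ and $\Theta_d=1+\theta+\dots+\theta^{d-1}$. Then*

$$
1+(1+\theta)\,\frac{k}{r-k-1}\,\Theta_d\;\le\;\rho_d\;\le\;(1+\sqrt\theta)^2\,\frac{r-1}{r-k-1}\,\Theta_d .
$$

*In particular, $\sup_d\rho_d<\infty$ if and only if $\ell\ge r+2$. In that case every tree satisfies*

$$
\mathbb E\|A-\hat A\|^2\le\frac{1+\sqrt\theta}{1-\sqrt\theta}\cdot\frac{r-1}{r-k-1}\,\tau_k(A)^2 . \tag{4.1}
$$

### 4.1 Lemmas

With GN the output is no longer an orthogonal projection of $A$, and the errors made at different nodes are correlated. The total error is nevertheless controlled by the discarded parts $D_v$.

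**Lemma 4.1.** *For every tree, $\mathbb E\|A-\hat A\|^2\le(1+\sqrt\theta)^2\sum_v\mathbb E\|D_v\|^2$.*

*Proof.* All second moments below are finite by (3.4). Define $N_v=\hat A_v-P_vA_v$, which vanishes at leaves. Let $\tilde N_v=B_v-\Pi_vA_v$ be the stack of the children's matrices $N_c$, and put $F_v=(I-P_v)\tilde N_v$. By (3.5),

$$
N_v=P_v\tilde N_v+Z_v,\qquad (\Pi_v-P_v)A_v=D_v-F_v,
$$

with $Z_v$ as in Lemma 3.2. Given $X_v$ and the sketches below $v$, the matrix $Z_v$ has mean zero. Thus

$$
\mathbb E\|N_v\|^2=\mathbb E\|\tilde N_v\|^2-\mathbb E\|F_v\|^2+\theta\,\mathbb E\|D_v\|^2 .
$$

Summing over the tree gives

$$
\mathbb E\|N_o\|^2+\sum_v\mathbb E\|F_v\|^2=\theta\sum_v\mathbb E\|D_v\|^2. \tag{4.2}
$$

Next, $A-\hat A=(I-P_o)A-N_o$ is an orthogonal decomposition. Telescoping the identities $\|\Pi_vA_v\|^2-\|P_vA_v\|^2=\|(\Pi_v-P_v)A_v\|^2$ gives

$$
\|A-\hat A\|^2=\sum_v\|D_v-F_v\|^2+\|N_o\|^2 .
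$$

Apply the triangle inequality in $L^2$ to the tuples $((D_v)_v,0)$ and $((F_v)_v,N_o)$, and use (4.2). $\square$

Our lower bounds send the $k$ leading singular values to infinity, as in the one-shot constructions of [4, 15]. Here we do so at a higher rate at each step. Call the first $k$ columns of a matrix its *head* and the remaining columns its *tail*. Partition $X=[X_1;X_2]$ accordingly, and let $X_0\in\mathbb R^{r\times(r-k)}$ be an orthonormal basis of $\ker X_1$.

**Lemma 4.2.** *Let $h\ge1$, and let*

$$
B(\lambda)=\begin{bmatrix}H(\lambda)&C(\lambda)\\ \lambda^hI_k&0\end{bmatrix}
$$

*be independent of $X$ and $Y$. Suppose that $H(\lambda)=o(\lambda^h)$ and $C(\lambda)\to C$ as $\lambda\to\infty$, where $\operatorname{rank}C\ge r-k$. Define*

$$
Q=\operatorname{diag}\big(\mathrm{orth}(CX_2X_0),\,I_k\big),\qquad C^+=\mathcal P_{Q,Y}[C;0],\qquad R=[C;0]-C^+ .
$$

*Then, almost surely, $\mathrm{GN}(B)=O(\lambda^h)$, its tail tends to $C^+$, the rank of $C^+$ is at least $r-k$, and*

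$$
B-\mathrm{GN}(B)\to[\,-RX_2X_1^\dagger,\;R\,].
$$

*Proof.* The matrix $[X_0,\lambda^{-h}X_1^\dagger]$ is invertible, and

$$
BX\,[X_0,\lambda^{-h}X_1^\dagger]\to\operatorname{diag}(CX_2X_0,I_k).
$$

Almost surely this limit has full column rank, and so does its product with $Y^T$. Hence $\mathcal P_{BX,Y}\to\mathcal P_{Q,Y}$, which gives the first two claims. The rank bound follows from $C^+X_2X_0=[CX_2X_0;0]$. The identity $(B-\mathrm{GN}(B))X=0$ expresses the head of the error as $-(\text{its tail})X_2X_1^\dagger$, which gives the last claim. $\square$

### 4.2 Proof of Theorem 4.1

*Upper bound.* Let $s_h$ be the sum of $\mathbb E\|D_vK\|^2$ over the internal nodes of height at most $h$. Process the nodes in order of height, overwriting $B_v$ by $\hat A_v$ inside $A$. Let $A'$ be the resulting matrix once all heights below $h$ are done. By (3.4),

$$
\mathbb E\|A'K\|^2=\tau_k(A)^2-(1-\theta)s_{h-1}.
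$$

The matrices $B_v$ of height $h$ are disjoint row blocks of $A'$, and $\|D_vK\|\le\|B_vK\|$. Hence $s_h-s_{h-1}\le\mathbb E\|A'K\|^2$, that is,

$$
s_h\le\tau_k(A)^2+\theta s_{h-1}.
$$

It follows that $s_d\le\Theta_d\,\tau_k(A)^2$. Inequality (3.2) and Lemma 4.1 complete the upper bound.

*Lower bound.* A subtree of height $0$ is a single row whose head is zero and whose tail is a coordinate vector. Every such row gets its own coordinate. A subtree of height $h$ merges $f_h\ge r$ subtrees of height $h-1$ with one further leaf $[\lambda^hI_k,0]$. Put $n_h=f_1\cdots f_h$. For $\lambda\ge1$, the tree of height $d$ has $\tau_k(A)^2=n_d$.

Let $\lambda\to\infty$ with the sketches fixed. By induction, Lemma 4.2 applies at every node. Since $A-\hat A$ is the sum of the matrices $B_v-\hat A_v$, padded with zero rows, its head converges almost surely to

$$
-\sum_vR_vX_{2,v}X_{1,v}^\dagger . \tag{4.3}
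$$

Order the nodes so that children precede parents. At node $v$, condition on all earlier sketches and on $Y$, $X_1$ and $X_2X_0$. These determine $R_v$, while $X_2X_1^\dagger$ still has independent centered Gaussian rows with covariance $(X_1X_1^T)^{-1}$. The terms of (4.3) are therefore orthogonal in $L^2$. Moreover, $X_2X_0$ is independent of $X_1$, and hence so is $R_v$. The mean squared norm of (4.3) is thus

$$
\mathbb E\|X_1^\dagger\|^2\sum_v\mathbb E\|R_v\|^2=\frac k{r-k-1}\sum_v\mathbb E\|R_v\|^2 .
$$

At a node of height $h$, the limiting tail $C$ is block diagonal apart from zero columns, with $f_h$ independent and identically distributed blocks $C^{(i)}$. Therefore

$$
\mathbb E\|QQ^T[C;0]\|^2\le r\,\mathbb E\max_i\|C^{(i)}\|^2=o(f_h)\qquad(f_h\to\infty),
$$

because $\|C^{(i)}\|^2$ is integrable. Put $c_0=1$ and $c_h=\mathbb E\|C^+\|^2/n_h$. Letting $f_h\to\infty$ in (3.4) gives

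$$
c_h\to\theta c_{h-1},\qquad \mathbb E\|R_v\|^2/n_h\to(1+\theta)c_{h-1}.
$$

There are $n_d/n_h$ nodes of height $h$. By choosing $f_1,\dots,f_d$ large in turn, we can make $n_d^{-1}\sum_v\mathbb E\|R_v\|^2$ arbitrarily close to $(1+\theta)\Theta_d$.

Finally, the tail of $A$ has $n_d$ orthonormal columns and $\operatorname{rank}\hat A\le r$. The tail thus contributes at least $n_d-r$ to the squared error. Adding the two contributions and applying Fatou's lemma proves the lower bound. $\square$

## 5 Generalized Nyström under sequential updating

The construction above merges many approximants at once. If only one approximant is carried along, much less oversampling is enough, even though each step may then increase the norm.

**Theorem 5.1.** *Consider sequential updating with GN.*

*(i) If $k+5\le\ell\le r+1$, then for any number of blocks of any sizes,*

$$
\mathbb E\|A-\hat A\|^2\le(1+\sqrt\theta)^2\,\frac{(r-1)(\ell-1)}{\lfloor(\ell-k-3)^2/4\rfloor}\,\tau_k(A)^2 .
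$$

*(ii) If $\ell<k\le r-2$, there is a constant $\gamma=\gamma(r,\ell,k)>1$ such that, for every $T$,*

$$
\sup_A\frac{\mathbb E\|A-\hat A\|^2}{\tau_k(A)^2}\ge(\gamma^{T/2}-1)^2 .
$$

*The supremum is over matrices of rank greater than $k$ with $r+1$ columns, presented in $T$ blocks.*

When $\theta\ge1$, the quantity $\|BK\|^2$ used in Section 4 no longer decreases on average under recompression. We therefore remove the $j$ largest singular values of $BK$ as well. The next lemma shows that these absorb the noise in $j-1$ of the $r$ rows.

**Lemma 5.1.** *Let $N=M+\Gamma S$, where $M\in\mathbb R^{r\times n}$ and $S$ are fixed and $\Gamma$ is Gaussian. If $J$ is an orthogonal projector of corank $j$, with $1\le j\le r$, then*

$$
\mathbb E\,\tau_j(N)^2\le\|MJ\|^2+(r-j+1)\|SJ\|^2 .
$$

*Proof.* We may assume that $S$ has full column rank, by replacing it with $[S;\eta I]$ and letting $\eta\to0$. Let the columns of $\Omega$ span $\ker J$, and let $w$ run over an orthonormal basis of $\operatorname{range}J$. Then

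$$
\tau_j(N)^2\le\|(I-\mathcal P_{N\Omega})N\|^2=\sum_w\|(I-\mathcal P_{N\Omega})Nw\|^2 .
$$

For each $w$, choose $\Omega_w$ with $j-1$ linearly independent columns in $\ker J$ such that $(Sw)^TS\Omega_w=0$. Then $N\Omega_w$ is independent of $Nw$ and has rank $j-1$ almost surely. Consequently

$$
\mathbb E\|(I-\mathcal P_{N\Omega})Nw\|^2\le\mathbb E\|(I-\mathcal P_{N\Omega_w})(Mw+\Gamma Sw)\|^2\le\|Mw\|^2+(r-j+1)\|Sw\|^2 .
$$

Summing over $w$ proves the lemma. $\square$

*Proof of Theorem 5.1(i).* Put $a=\lfloor(\ell-k-3)/2\rfloor$ and $j=r-k-1-a$. The assumptions give $a\ge1$ and $j\ge1$. Define

$$
\Phi(B)=\tau_j(BK)^2 .
$$

Appending a block raises $\Phi$ by at most the squared norm of that block times $K$:

$$
\Phi(B_t)\le\Phi(\hat A_{t-1})+\|A^{(t)}K\|^2. \tag{5.1}
$$

We claim that for every fixed $B$, with $D=(I-\mathcal P_{BX})B$,

$$
\mathbb E\,\Phi(\mathrm{GN}(B))\le\Phi(B)-c\,\mathbb E\|D\|^2,\qquad c=\frac{a(\ell-k-3-a)}{(r-1)(\ell-1)} . \tag{5.2}
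$$

This is trivial if $\operatorname{rank}B\le r$. Otherwise $\operatorname{rank}(BK)>j$, so a matrix $\Omega$ of $j$ leading right singular vectors of $BK$ satisfies $K\Omega=\Omega$. Put $J=I-\Omega\Omega^T$ and $K'=KJ$. Then $K'$ is an orthogonal projector of corank $k+j=r-1-a$, and $\Phi(B)=\|BK'\|^2$.

Condition on $X$ and let $Q=\mathrm{orth}(BX)$. By (3.3), $\mathrm{GN}(B)K$ is distributed as $Q(Q^TBK+\Gamma SK)$. Apply Lemma 5.1 conditionally on $S$, and then average over $S$:

$$
\mathbb E\,[\Phi(\mathrm{GN}(B))\mid X]\le\|Q^TBK'\|^2+\frac{r-j+1}{\ell-1}\|DK'\|^2
=\Phi(B)-\frac{\ell-k-3-a}{\ell-1}\|DK'\|^2 .
$$

Since $K'$ does not depend on $X$, (3.2) gives $\mathbb E\|DK'\|^2\ge\frac a{r-1}\mathbb E\|D\|^2$. This proves (5.2).

Apply (5.2) conditionally on $B_t$, combine it with (5.1), and sum over $t$. As $\Phi\ge0$,

$$
c\sum_t\mathbb E\|D_t\|^2\le\sum_t\|A^{(t)}K\|^2=\tau_k(A)^2 .
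$$

The result follows from Lemma 4.1 and the identity $a(\ell-k-3-a)=\lfloor(\ell-k-3)^2/4\rfloor$. $\square$

*Proof of Theorem 5.1(ii).* Let $q=r-k+1$ and take

$$
A^{(1)}=\begin{bmatrix}0&I_q\\ \lambda I_k&0\end{bmatrix},\qquad A^{(t)}=[\lambda^tI_k,\;0]\quad(2\le t\le T).
$$

For $\lambda\ge1$ we have $\tau_k(A)^2=q$. By Lemma 4.2, the tail of $\hat A_t$ converges almost surely as $\lambda\to\infty$ to $C_t=C_{t-1}^+$, where $C_0=I_q$. We follow the volume spanned by the columns of $C_t$.

Suppose that $C_{t-1}$ has rank $q$. Write the matrix $Q$ of Lemma 4.2 as $[Q_1,Q_2]$, with $q-1$ and $k$ columns. The columns of $Q_1$ span a hyperplane in $\operatorname{range}[C_{t-1};0]$. Hence $[C_{t-1};0]=[Q_1,w]M$ for a square matrix $M$ and a unit vector $w$ orthogonal to $Q$. It follows that

$$
C_t=[\,Q_1,\;Q_1y_1+Q_2y_2\,]\,M,\qquad [y_1;y_2]=(Y^TQ)^\dagger Y^Tw,
$$

and so

$$
\det(C_t^TC_t)=\|y_2\|^2\det(C_{t-1}^TC_{t-1}).
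$$

By Lemma 3.2 with $b=1$, the conditional law of $\|y_2\|^2$ given the past is that of $\xi=\chi_k^2/\chi^2_{\ell+1}$, with independent numerator and denominator. In particular $C_t$ has rank $q$ almost surely.

Since $k\ge\ell+1$, we have $\mathbb E\log\xi\ge0$. The strict form of Jensen's inequality gives $\gamma:=\mathbb E\xi^{1/q}>1$. By the arithmetic–geometric mean inequality,

$$
\mathbb E\|C_T\|^2\ge q\,\mathbb E\det(C_T^TC_T)^{1/q}=q\gamma^T .
$$

The tail of $A$ has norm $\sqrt q$. Fatou's lemma and the triangle inequality in $L^2$ now give

$$
\liminf_{\lambda\to\infty}\mathbb E\|A-\hat A\|^2\ge q(\gamma^{T/2}-1)^2 .\qquad\square
$$

## 6 Choosing the method and the oversampling parameter

If the sketches can be retained and $X$ can be shared, the linear update of [13] involves no recompression error. It also handles downdates and additive updates. Our results concern appended rows only or, after transposition, appended columns only.

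If only the approximants are available, Theorem 3.1 supports recompressing with plain HMT, without power iterations. Each approximant then has an orthonormal left factor, so a node needs to process only the stacked right factors. Merging two approximants costs $O(nr^2)$ operations if the left factor is kept in product form.

If GN is used, the appropriate $\ell$ depends on how the pieces are combined. For sequential updating, $\ell=r/2$ gives a bound independent of $T$ for $k\le r/2-5$, and no such bound exists for $k>r/2$. For general merging one needs $\ell\ge r+2$. For example, with $\ell=4r+1$ the bound (4.1) is three times that of HMT on every tree.

The lower bounds are worst-case statements. They use rows of rapidly increasing size, and the one in Theorem 4.1 uses nodes with many children. We have not determined the threshold for binary trees, nor the behavior of sequential updating in the remaining cases $k\le\ell\le\min(k+4,r+1)$.
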